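# How Far Does Memory Go? Lower Bounds at Fixed Visibility for Locally Interdependent Multi-Agent MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

DeWeese and Qu [2025] counter Penalty Jittering in Locally Interdependent Multi-Agent MDPs by letting agents remember one another. They show that this recovers optimal behavior when the dynamics are deterministic and all agents start in view. We study how far that result extends when the visibility is fixed and the effective horizon $H=1/(1-\gamma)$ grows.

First, we determine the exact tradeoff between memory and loss for one agent that seeks the best cell of a strongly connected map among static obstacles. Suppose the best reward has $K$ possible values and the policy has $m$ memory states and no clock. Then the worst-case loss has order $H^{1-1/\sigma}$, where $\sigma=1+(K-1)/m$. Starting with all agents in view replaces $\sigma$ by $\lfloor\sigma\rfloor$.

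Second, we construct a deterministic three-agent grid world, with only penalty interactions and no irreversible decisions, in which Simple Memory Based Extraction with unlimited thinking radius and planning horizon oscillates forever. Under the same conditions its loss with two agents is bounded. With noise of small probability $\epsilon$ and all agents starting in view, its worst-case loss has order $\min\{H,\epsilon H^2\}$. On the hard instance, a memoryless policy loses only $O(1+\epsilon H)$.

## 1 Introduction

A robot or vehicle usually interacts only with agents that are close to it, and it sees only a little farther. General models of such teams are NEXP-hard to solve [Bernstein et al., 2002]. The Locally Interdependent Multi-Agent MDP of DeWeese and Qu [2024] builds locality into the model and admits simple policies whose loss decays exponentially in the visibility.

When the sensors fix the visibility, this decay gives little protection, and memoryless agents can approach and retreat from each other indefinitely. To address this *Penalty Jittering*, DeWeese and Qu [2025] introduced the Extended Cutoff Policy Class. Its policies plan with a "thinking radius" larger than the visibility and act on beliefs about unseen agents. Their main example, Simple Memory Based Extraction, stores the state of each agent it has met and simulates that state forward. In their simulations, a large thinking radius removes the jittering. Their Proposition 3 shows that the policy becomes optimal as the thinking radius and planning horizon grow, if the environment is deterministic and all agents start in view.

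To compare policies at fixed visibility, we ask how their loss grows with $H=1/(1-\gamma)$. A policy that soon settles into optimal behavior has bounded loss, while one that stays stuck has loss linear in $H$. The known exponential guarantees cannot separate these cases, because they become no better than linear as $H$ grows. We therefore ask:

*At a fixed visibility, how much loss can memory remove, and how far can the assumptions behind its optimality be weakened?*

### 1.1 Contributions

We divide this question in two.

*(1) Can a small memory, or randomization, replace remembering every agent?* We consider parking problems, in which one agent seeks the best cell among static obstacles. Let $K\ge2$ be the number of values that the best reward can take. For randomized policies with $m$ memory states and no clock, we prove upper and lower bounds with the same exponent of $H$ (Theorems 1 and 2):

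| Initial state | Worst-case exponent of the loss |
|---|---|
| Arbitrary | $(K-1)/(K-1+m)$ |
| All agents in view | $1-1/\lceil K/m\rceil$ |

In these problems randomization alone gives sublinear loss, but no fixed memory size gives bounded loss on every map. The lower bounds apply to all such policies, inside or outside the Extended Cutoff Policy Class.

*(2) Does a large enough thinking radius always end the oscillation?* It does not. Consider deterministic environments with only penalty interactions in which every move can be undone. With unlimited thinking, Simple Memory Based Extraction has bounded loss from every initial state when there are two agents (Proposition 4). With three agents it can earn nothing while the optimum earns $\Omega(H)$ (Theorem 3).

Determinism is also essential. Under noise $\epsilon$, a start in view limits the loss to order $\min\{H,\epsilon H^2\}$, and the same three agents attain this order. Both lower bounds cover every extraction method in which isolated agents simulate or forget the others, even if every meeting reveals the true global state.

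### 1.2 Related Work

DeWeese and Qu [2024] prove a lower bound for stationary policies in terms of the visibility. It has no memory parameter. Later work on the model bounds the loss of rolling-horizon path finding [DeWeese et al., 2026] and of fixed subteams [Wang et al., 2026]. The closest predecessors of Theorem 3 are the simulations in Appendices A.9–A.11 of DeWeese and Qu [2025], where memory leads to one poor decision made out of view. In our example all decisions can be undone and the agents meet infinitely often, yet they never recover. The rate $\epsilon H^2$ is familiar from compounding errors in imitation learning [Ross and Bagnell, 2010].

Theorems 1 and 2 draw on the theory of finite-memory inference. Counters with rare randomized transitions go back to Hellman and Cover [1970], and Leighton and Rivest [1986] use the Markov chain tree theorem for memory lower bounds. Feige et al. [2014] study reward-dependent waiting times in a hidden bandit problem, which is close in spirit to our case $m=1$. Kutay et al. [2026] give an information-theoretic lower bound for finite-memory control of POMDPs, for controllers that may depend on time. We know of no earlier result that gives the exponents above.

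## 2 Background

### 2.1 Locally Interdependent Multi-Agent MDP

We use the standard model of DeWeese and Qu [2024, 2025], with finite state and action spaces.

**State and Transition:** The state $s_i$ of agent $i$ consists of a position in a common metric space and an internal state. Agents transition independently and move a distance of at most 1 per step.

**Reward:** The team receives $r(s,a)=\sum_{i,j}\bar r_{i,j}(s_i,a_i,s_j,a_j)$. Terms with $i=j$ are individual rewards, and $\bar r_{i,j}$ vanishes when the two agents are more than $\mathcal R$ apart. We write $\tilde r=\sum_{i,j}\max|\bar r_{i,j}|$. An instance is *penalty-only* if $\bar r_{i,j}\le0$ for all $i\neq j$.

**Partial Observability:** Two agents see each other when their distance is at most $\mathcal V>\mathcal R$. The connected components of this relation are the *groups*. Members of a group share their states and memories and choose their actions together. An agent is *alone* if its group is a singleton, and all agents are *in view* if there is only one group.

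**Objective:** For $\gamma\in(0,1)$, let $V^\pi$ be the expected discounted reward and $V^*$ its optimum under full observability. We write
$$H=\frac1{1-\gamma},\qquad \mathrm{Loss}^\pi(s)=V^*(s)-V^\pi(s).$$

### 2.2 Extended Cutoff Policies

**Planner:** An Extended Cutoff policy first solves a model in which agents that separate beyond the thinking radius $\mathcal V+\xi$ never interact again. The planning horizon is $\lfloor(\mathcal V-\mathcal R)/2\rfloor+\eta$.

**Extraction:** At each step, an extraction method gives every group a *belief*. This is a joint state of some set $p$ of agents that contains the group, and it is correct on the group's own members. The group executes its part of the planner's first action at that belief. Trivial Extraction takes $p$ to be the group. Aggregate Extraction draws the belief from a distribution that depends only on the group's current state. Simple Memory Based Extraction moves remembered agents to their most likely next states, and at a meeting it keeps the estimates based on the latest sightings.

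**Unlimited Thinking:** Fix an instance and $\gamma$. Once the thinking radius exceeds the diameter of the set of positions, no agent is cut off. Once $\eta$ is also large enough, the planner's first action is optimal in the infinite-horizon MDP $\mathcal M_p$ restricted to the agents in $p$, for every $p$. This holds because the finitely many action values converge as $\eta\to\infty$. We call any such choice of $(\xi,\eta)$ *unlimited thinking*. The planner breaks ties by an arbitrary fixed rule.

## 3 Main Results

### 3.1 Tasks and Policy Classes

Our first class of tasks is modeled on the Penalty Jittering example of DeWeese and Qu [2025, Appendix A.6], where an agent finds its preferred square taken and should settle for another.

**Definition 1 (Parking Problem).** One agent, the *car*, has no internal state. At each step it waits or follows an edge of a strongly connected directed graph with at least two cells, called the *map*. The other agents are *obstacles*, which have one action and never change state. Their joint state $o$, the *placement*, is part of the initial state. Rewards depend only on states, and every nonzero reward term involves the car. Let $r_o(x)$ be the reward when the car is at $x$. The *levels* are the distinct values of $\max_x r_o(x)$ over all placements.

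Since $\mathcal V>\mathcal R$, the car can evaluate $r_o$ at its own cell. Let $\tau$ be the largest expected hitting or return time of the simple random walk on the map.

**Definition 2 ($m$-State Policy).** The car has $m$ memory states, one of which is initial. At each step it draws its action and next memory state from a distribution that depends only on its memory state and its group's current state. These distributions may be tailored to the problem and to $\gamma$.

A clock therefore counts as memory. Trivial and Aggregate Extraction give 1-state policies for all $\xi$ and $\eta$.

For the second question we allow unlimited memory and restrict how it is used. The *forecast* of a belief is its most likely successor under the planner's action.

**Definition 3 (Dead Reckoning).** An extraction method uses *dead reckoning* if it satisfies two conditions.

- An agent that is alone at time 0 has a belief containing only itself.
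- An agent that is alone at time $t+1$ has a belief consisting of its own state and some subset of the other agents' states in the forecast of its group's belief at time $t$.

The beliefs of groups with two or more agents are unrestricted.

This includes Trivial Extraction and Simple Memory Based Extraction. It also includes variants that merge memories differently, or that discard distant, doubtful or contradicted estimates.

**Definition 4 (Recoverable).** A deterministic instance is *$D$-recoverable* if, whenever $s'$ is reachable from $s$, each of the two states can be reached from the other in at most $D$ steps.

### 3.2 Results

#### 3.2.1 Bounded Memory

For integers $m\ge1$ and $K\ge2$, put
$$\sigma=1+\frac{K-1}{m},\qquad\text{so that}\qquad\lfloor\sigma\rfloor=\lceil K/m\rceil.$$

**Theorem 1.** *For all $m\ge1$, $K\ge2$ and $\mathcal V>0$ there are two parking problems, each with $\mathcal R=0$, $K$ levels and $2m(K-1)+1$ agents, such that the following hold for every $\gamma$ and every $m$-state policy $\pi$.*

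*(a) In the first problem, some initial state $s$ has*
$$\mathrm{Loss}^\pi(s)\ge\tfrac14H^{1-1/\sigma}-K(\mathcal V+1).$$

*(b) In the second problem, some initial state $s$ with all agents in view has*
$$\mathrm{Loss}^\pi(s)\ge H^{1-1/\lfloor\sigma\rfloor}-2K(\mathcal V+1).$$

Both exponents are attained on every parking problem, whatever the number of obstacles and the form of their rewards.

**Theorem 2.** *Consider a parking problem with $K\ge2$ levels, any $m\ge1$ and any $\gamma$. Let $C=2(m+2K)\tau\tilde r$.*

*(a) Some $m$-state policy has loss at most $CH^{1-1/\sigma}$ from every initial state.*

*(b) Some $m$-state policy has loss at most $CH^{1-1/\lfloor\sigma\rfloor}$ from every initial state with all agents in view.*

The instances are described in Appendix A.1, and the proofs are in Appendix B.1.

Taking $m=1$ shows that no Aggregate Extraction can guarantee better than order $H^{1-1/K}$. Taking $K=2$ gives the exponent $1/(m+1)$, so two levels already rule out bounded loss with any fixed memory size. If all agents start in view, bounded loss can be guaranteed exactly when $m\ge K$. The instance in Theorem 1(a) has to grow with $m$, since on a fixed map a large memory lets the car tour all cells and then go to the best one.

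The idea behind Theorem 1(a) is as follows. If the car wastes at most $L$ steps, then freeing a better cell must cut its time on the previous best cell by a factor of about $H/L$. That time is a ratio of two polynomials with nonnegative coefficients. The numerator has degree less than $m$, so some better cell can be freed without reducing it much. The denominator must therefore grow by about $H/L$ at each of $K-1$ levels, but its total range is only about $L^m$.

#### 3.2.2 Unlimited Thinking

**Theorem 3.** *Let $\mathcal V\ge2$ be an integer, $\ell=3\mathcal V+6$ and $0\le\epsilon\le1/(16\ell)$. There is a penalty-only instance with three agents on the planar grid, with $\mathcal R=0$ and $\tilde r\le2\ell+4$, in which every joint transition has an outcome of probability at least $1-\epsilon$. For $\epsilon=0$ it is $4\ell$-recoverable. It has states $s^\circ$ and $s^\bullet$, with all agents in view at $s^\bullet$, such that the following hold for every $H\ge16\ell$ and every dead reckoning policy $\pi$ with unlimited thinking.*

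*(a) If $\epsilon=0$, then $V^\pi(s^\circ)=0$ and $V^*(s^\circ)\ge H/2$.*

*(b) $\mathrm{Loss}^\pi(s^\bullet)\ge\frac18\min\{H,\epsilon H^2\}-1$.*

*(c) A deterministic policy that uses only each group's current state has loss at most $5\ell+2\ell\epsilon H$ from every initial state.*

In this instance a car circles past two bays, each occupied by a keeper. A keeper needs slightly longer to clear its bay than the warning it gets of the car's approach. At each meeting, the optimal plan therefore sends the car to the other bay. The keeper of that bay does not hear of the plan until the car arrives, and by then the optimal plan points back to the first bay.

The next result shows that three agents are needed in (a) and that the order in (b) is exact.

**Proposition 4.** *Let $\pi$ be Simple Memory Based Extraction with unlimited thinking.*

*(a) In a deterministic, penalty-only, $D$-recoverable instance with two agents, $\mathrm{Loss}^\pi(s)\le4D\tilde r$ for every $s$.*

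*(b) If every joint transition has an outcome of probability at least $1-\epsilon>1/2$, and all agents are in view at $s$, then $\mathrm{Loss}^\pi(s)\le2\tilde r\min\{H,\epsilon H^2\}$.*

The instance is described in Appendix A.2, and the proofs are in Appendix B.2. The case $\epsilon=0$ of Proposition 4(b) is the optimality result of DeWeese and Qu [2025]. Theorem 3 shows that removing either of its hypotheses can cost a constant fraction of the reward, on an instance that is easy without memory.

## 4 Conclusion

For parking problems we found the exact exponent of the worst-case loss for every memory size, with and without a start in view. For dead reckoning with unlimited thinking, we showed that three agents can oscillate forever, and that arbitrarily small noise can start the oscillation even when all agents begin in view.

Two questions remain open. Our upper bound on the memory tradeoff concerns one controlled agent, and we do not know the tradeoff for several. Also, Theorem 3 does not cover every member of the Extended Cutoff Policy Class. It shows that, under unlimited thinking, a general cure for oscillation must change how isolated agents form their beliefs.

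## A Constructions

### A.1 Star Lot

**Map:** Let $u=\lfloor\mathcal V\rfloor+1$. The map consists of a *hub* and $2m(K-1)+1$ *arms*, each a two-way path of $u$ unit edges. The tip of arm $a$ is *bay* $a$. There are $2m$ bays of each rank $k\in\{1,\dots,K-1\}$ and one bay of rank $K$. One further point, the *garage*, is joined to the hub by an edge of length $u$ that the car cannot use. Distances are shortest-path distances.

**Obstacles:** Each bay of rank less than $K$ has its own obstacle, which is either on that bay or in the garage. A bay without an obstacle on it is *free*.

**Reward:** The car earns $K+1-k$ on a bay of rank $k$ and 0 elsewhere. It pays $K$ for overlapping an obstacle. The levels are therefore $1,\dots,K$.

**Lookout:** The above is the problem for Theorem 1(a), where the car starts at the hub. For Theorem 1(b), add one more arm of length $u$ and start the car at its tip, the *lookout*. Join the lookout to every bay and to the garage by edges of length $\mathcal V$ that the car cannot use. All agents are then in view at the start.

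In both problems the bays and the garage are pairwise more than $\mathcal V$ apart. The car is alone at the hub, and in the arm of bay $a$ its group can contain only the obstacle of that bay.

### A.2 Ring Road

We use $\mathbb Z^2$ with the Chebyshev distance. Put $w=\mathcal V+2$ and $\kappa=1/(8w)$, so that $\ell=3w$.

**Map:** The *road* consists of the $2\ell$ cells on the boundary of $[0,\mathcal V+4]\times[-\mathcal V-1,\mathcal V+1]$, directed clockwise. It contains the *forks* $f_0=(0,0)$ and $f_1=(\mathcal V+4,0)$. Let $e_i$ be the road cell after $f_i$. The *bays* are $b_0=(1,0)$ and $b_1=(\mathcal V+3,0)$.

**Car:** The car has the actions *park* and *drive*. At $f_i$, parking takes it to $b_i$. In all other cases on the road it advances one cell. In $b_i$, driving takes it to $e_i$. Parking in $b_i$ keeps it there with probability $1-\epsilon$ and ejects it to $e_i$ otherwise.

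**Keepers:** Keeper $i\in\{0,1\}$ has a counter $y_i\in\{0,\dots,w\}$. The action *work* replaces $y_i$ by $\min\{y_i+1,w\}$, and *rest* resets it to 0. The keeper stands on $b_i$ when $y_i<w$. When $y_i=w$ it stands one cell closer to the center, at $(2,0)$ or $(\mathcal V+2,0)$ respectively.

**Reward:** The car earns 1 for each step in a bay. Each work action costs $\kappa$. An overlap of the car and a keeper costs $2\ell+2$. Thus $\tilde r\le2\ell+4$. A half turn of the grid is a symmetry that exchanges the keepers.

**Initial States:** In $s^\circ$ the car is at $e_0$ and both counters are 0. In $s^\bullet$ the car is in $b_0$ and both counters are $w$.

**Visibility:** The car sees keeper $i$ exactly when it is in $b_i$ or within $\mathcal V$ road cells of $f_i$. The keepers see each other exactly when both counters equal $w$. In particular, all agents are in view at $s^\bullet$.

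**Sectors:** Let $h_i$ be the least number of steps the car needs to be in $b_i$. Then $h_i=1$ at $f_i$, $h_i=\ell$ at $e_{1-i}$, and $h_i=2\ell$ at $e_i$. *Sector* $i$ consists of the cells with $h_i\le\ell$, namely $b_i$ and the road from $e_{1-i}$ to $f_i$. The two sectors partition the car's cells.

**Recoverability:** Let $\epsilon=0$. The car can drive for $2\ell$ steps and then reach any of its cells in at most $2\ell$ more. Meanwhile each keeper can reach any counter value $y$ by resting and then working for the last $y$ steps. So the instance is $4\ell$-recoverable.

## B Proofs

### B.1 Bounded Memory

#### B.1.1 Main Proofs

The two lemmas used here are deferred to Appendix B.1.2.

**Proof of Theorem 1.** We reduce the loss to wasted time, decompose the run at the hub, and then treat the two parts.

**Step 1: Wasted time.** End the run after each step independently with probability $1-\gamma$. Discounted times then become expected numbers of steps, and the expected length of the run is $H$. Let $L$ be the maximum, over placements, of the expected number of steps not spent on a free bay of the best available rank. The initial step gives $L\ge1$.

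Take a placement attaining $L$, and let $v\le K$ be its best reward. Each wasted step earns at most $v-1$, so $V^\pi\le vH-L$. A fully informed car reaches a best bay in $u$ steps in (a) and in $2u$ steps in (b). The loss is therefore at least $L-Ku$ or $L-2Ku$, respectively. It remains to bound $L$.

**Step 2: Excursions.** Each step at the hub starts an *excursion*, which lasts until the next step at the hub or the end of the run. Its outcome is the memory state on return, or $\dagger$ if the run ends first. Let $P_o(q,q')$ be the probability of outcome $q'$ from memory state $q$ under placement $o$.

The car observes the same thing at the hub under all placements. In problem (a), splitting according to its first action gives
$$P_o(q,q')=P^{\mathrm{wait}}(q,q')+\sum_aP^a_o(q,q').\tag{1}$$
All terms are nonnegative. The first does not depend on $o$, and $P_o^a$ depends only on whether bay $a$ is free.

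In either problem, let $g_a(q)$ be the expected number of steps on bay $a$ during an excursion from memory state $q$, when that bay is free. It does not depend on the other obstacles.

**Step 3: Part (a).** We may assume $L\le H/4$, since otherwise the bound holds. Modify the run by also ending it with probability $\delta=1/(4L)$ at each return to the hub. The outcome probabilities become
$$\widetilde P_o(q,q')=(1-\delta)P_o(q,q')+\delta\,\mathbf 1[q'=\dagger].$$
The probability of such an extra stop is at most $\delta L=1/4$, and a stop removes $H$ steps in expectation. Let $Y_a(o)$ be the expected time on a free bay $a$ in the modified run. Then
$$\begin{aligned}Y_a(o)&\ge H-L-H/4\ge H/2&&\text{if $a$ is the unique best free bay},\\ Y_a(o)&\le L&&\text{if a better bay is free}.\end{aligned}\tag{2}$$

Let $q_0$ be the initial memory state, and apply Lemma 5 to $\widetilde P_o$. With $\Lambda_o$ and $F_o$ as defined there,
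$$\Lambda_oY_a(o)=\sum_qF_o(q_0,q)\,g_a(q),\qquad\delta^m\le\Lambda_o\le1.\tag{3}$$
The lower bound on $\Lambda_o$ comes from the tree in which every state points to $\dagger$. For the upper bound, the weights of all ways of choosing one outcome for each state sum to 1.

Substitute (1) into the sum in (3) and multiply out, treating the numbers $g_a(q)$ as coefficients. Each forest has $m-1$ edges. Hence $\Lambda_oY_a(o)$ is a sum of nonnegative monomials, each containing factors $P_o^{a'}$ from at most $m-1$ arms $a'$.

We now choose bays $a_K,a_{K-1},\dots,a_1$, with $a_k$ of rank $k$. Write $o_k$ for the placement whose free bays are exactly $a_k,\dots,a_K$. There is only one choice of $a_K$.

Given $o_{k+1}$, expand $\Lambda_{o_{k+1}}Y_{a_{k+1}}(o_{k+1})$ as above. By averaging, one of the $2m$ arms of rank $k$ appears in monomials that carry at most half of the total. Let $a_k$ be that arm. Freeing its bay leaves the other monomials unchanged and keeps all monomials nonnegative. Together with (2), this gives
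$$\Lambda_{o_k}L\ \ge\ \Lambda_{o_k}Y_{a_{k+1}}(o_k)\ \ge\ \tfrac12\Lambda_{o_{k+1}}Y_{a_{k+1}}(o_{k+1})\ \ge\ \tfrac H4\Lambda_{o_{k+1}}.$$
Multiplying over $k=1,\dots,K-1$ and using (3),
$$1\ \ge\ \Lambda_{o_1}\ \ge\ \Big(\frac H{4L}\Big)^{K-1}(4L)^{-m}.$$
Hence $4L\ge H^{(K-1)/(K-1+m)}=H^{1-1/\sigma}$.

**Step 4: Part (b).** We return to the unmodified run and may assume $L<H$. Choose any bay $a_k$ of each rank $k$, and define $o_k$ as before. For $0\le k\le K$ put
$$S_k(q)=1+\sum_{j>k}g_{a_j}(q).$$
This is nonincreasing in $k$, and $S_K(q)=1$. Also $S_0(q)\le H$, because $S_0(q)$ is at most the expected length of an excursion under $o_1$.

Let $\mu_k(q)$ be the expected number of steps at the hub in memory state $q$ under $o_k$. Every step on a bay belongs to an excursion. Steps at the hub and on bays worse than $a_k$ are wasted. Therefore
$$\sum_q\mu_k(q)S_k(q)\le L,\qquad\sum_q\mu_k(q)\big(S_{k-1}(q)-S_k(q)\big)\ge H-L>0.$$
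It follows that
$$\frac{\sum_q\mu_k(q)S_{k-1}(q)}{\sum_q\mu_k(q)S_k(q)}\ge1+\frac{H-L}{L}=\frac HL.$$
So for each $k\in\{1,\dots,K\}$, some memory state $q$ has $S_{k-1}(q)/S_k(q)\ge H/L$. One state serves at least $\lceil K/m\rceil$ values of $k$. For that state,
$$H\ge S_0(q)/S_K(q)\ge(H/L)^{\lceil K/m\rceil}.$$
Hence $L\ge H^{1-1/\lfloor\sigma\rfloor}$. ∎

**Proof of Theorem 2.** Call a cell *best* if it maximizes $r_o$, and let $L$ be the expected discounted time spent off the best cells. Since $V^*\le H\max_xr_o(x)$, the loss is at most $2\tilde rL$.

**Step 1: The policy.** Let $v_1>\dots>v_K$ be the levels, and put
$$\lambda=H^{1-1/\sigma},\quad\alpha_k=\frac{(k-1)m}{K-1},\quad q_k=\min\{\lfloor\alpha_k\rfloor,m-1\},\quad T_k=H\lambda^{q_k-\alpha_k}.$$
Then $q_k$ is nondecreasing in $k$, and
$$\lambda^{m/(K-1)}=H/\lambda,\qquad1\le H/\lambda\le T_k\le H.\tag{4}$$
The memory is a counter $q\in\{0,\dots,m-1\}$ that starts at 0. At cell $x$ the car acts as follows.

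1. If $r_o(x)=v_k$ for some $k$ with $q_k\le q$, it sets $q=q_k$ and waits with probability $1-1/T_k$.
2. If it does not wait, it takes a step of the simple random walk and tosses a coin with success probability $1/(\tau\lambda)$. On success it replaces $q$ by $\min\{q+1,m-1\}$.

**Step 2: Part (a).** Let $v_{k^*}$ be the best reward, and write $q^*,\alpha^*,T^*$ for the parameters with index $k^*$. No cell has reward $v_k$ with $k<k^*$. So rule 1 never applies while $q<q^*$, and the counter reaches $q^*$ after at most $m\tau\lambda$ steps in expectation. Afterwards it never falls below $q^*$.

From then on, each step on a best cell sets $q=q^*$ and leads to a departure with probability $1/T^*$. The expected discounted number of departures is thus at most $H/T^*$. Every later step off the best cells belongs to a stretch that starts either when the counter first reaches $q^*$ or with a departure. By Lemma 6 and $T^*\le H$,
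$$L\le m\tau\lambda+\Big(1+\frac H{T^*}\Big)\frac{K\tau\lambda T^*}{H}\le(m+2K)\tau\lambda.$$

**Step 3: Part (b).** Step 2 needs only that the list $v_1,\dots,v_K$ contains the best reward. Split the levels into at most $m$ blocks of size at most $\lceil K/m\rceil$. Whenever all agents are in view, the car stores the index of the block that contains the best reward. This happens at time 0, and the index never changes.

If the stored block has size $K'\ge2$, the car runs the 1-state policy of Step 1 for that block. This gives $L\le(1+2K')\tau H^{1-1/K'}$. If $K'=1$, it walks until it finds that reward and then waits forever, which gives $L\le\tau$. In both cases $L\le(m+2K)\tau H^{1-1/\lfloor\sigma\rfloor}$. ∎

#### B.1.2 Lemmas

The first lemma is a standard form of the all minors matrix tree theorem [Chaiken, 1982; see also Pitman and Tang, 2018].

**Lemma 5 (Forest Formula).** *Consider a Markov chain on $m$ transient states and one absorbing state $\dagger$. The weight of a directed forest on these $m+1$ states is the product of the transition probabilities along its edges. Let $\Lambda$ be the total weight of spanning trees directed toward $\dagger$. Let $F(q_0,q)$ be the total weight of spanning forests with two trees, directed toward $q$ and $\dagger$, in which $q_0$ belongs to the tree of $q$. Then the expected number of visits to $q$ from $q_0$, counting time 0, is $F(q_0,q)/\Lambda$.*

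**Lemma 6 (Search Length).** *In the proof of Theorem 2, suppose the counter equals $q^*$ and the car is either off the best cells or departing from one. The expected number of steps it spends off the best cells before next arriving at one is at most $K\tau\lambda T^*/H$.*

*Proof.* Let $x_0$ be the current cell and $x_1,x_2,\dots$ the cells reached by the subsequent moves. They form a simple random walk that is independent of the coins. Let $N\ge1$ be the first positive index at which $x_N$ is best, so $\mathbb EN\le\tau$. Let $N_d$ count the indices $0\le i<N$ such that the first $i$ coins contain at least $d$ successes. We claim that, from every starting cell,
$$\mathbb EN_d\le\tau\lambda^{-d}.$$
This holds for $d=0$. The probability of a success at some index $i<N$ is at most $\mathbb EN/(\tau\lambda)\le1/\lambda$. Restarting at the first success and applying the claim for $d-1$ proves it for $d$.

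A visit to a cell lasts one step unless rule 1 applies, in which case its mean length is $T_k$. Rule 1 can apply at reward $v_k$ only after at least $q_k-q^*$ successes. The expected time off the best cells is therefore at most
$$\tau+\tau\sum_{k>k^*}T_k\lambda^{q^*-q_k}=\tau+\tau T^*\sum_{k>k^*}\lambda^{\alpha^*-\alpha_k}.$$
By (4), each term of the last sum is at most $\lambda/H$, and $1\le T^*\lambda/H$. The sum has at most $K-1$ terms, which gives the bound. ∎

### B.2 Unlimited Thinking

#### B.2.1 Main Proofs

We use the description of the optimal actions on the Ring Road given by Lemma 7 in Appendix B.2.2.

**Proof of Theorem 3.** We identify beliefs under which a keeper rests, show that they persist, and then compare values.

**Step 1: Excused keepers.** Let $\{i,j\}=\{0,1\}$. Keeper $j$ is *excused* if its group's belief has one of two forms:

- it omits the car; or
- it places the car in sector $i$, and it either omits keeper $i$ or has $y_i+h_i\ge w$.

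This notion has three properties.

(E1) An excused keeper rests. Without the car, work is a pure cost. With the car, this is Lemma 7(a).

(E2) A keeper that is excused at time $t$ and alone at time $t+1$ is excused at time $t+1$. Indeed, the belief contains keeper $j$, so if it contains keeper $i$ then it contains both. By Lemma 7(c), the forecast of an excusing belief is excusing. Omitting other agents or changing keeper $j$'s own state preserves this.

(E3) If keeper $j$ sees the car in sector $i$, then it is excused. The car is then at most $\mathcal V$ cells past $f_j$, so $h_i\ge\ell-\mathcal V+1\ge w$.

**Step 2: The oscillation persists.** Keeper $j$ is *late* if $y_j=0$ and it sees the car on the road in sector $j$. In that case $y_j+h_j\le\mathcal V+1<w$. Call a time *stuck* if the car is on the road and each keeper is excused or late.

Suppose time $t$ is stuck. Both keepers rest, by (E1) and Lemma 7(b). If the car is at $f_j$, then keeper $j$ sees it in sector $j$ and is not excused. So keeper $j$ is late, and the car stays on the road by Lemma 7(b). At time $t+1$ the car is therefore on the road and both counters are 0.

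A keeper that sees the car at time $t+1$ is late, or is excused by (E3). A keeper that does not see the car is alone. It was not late at time $t$, because the car would then still be visible. So it was excused, and it remains excused by (E2).

Thus time $t+1$ is stuck. From any stuck time onward, all rewards are 0.

**Step 3: The two initial states.** At $s^\circ$, keeper 0 is excused by (E3). Keeper 1 is alone, so its belief omits the car. Time 0 is stuck, and $V^\pi(s^\circ)=0$.

At $s^\bullet$ the common belief is the true state, which excuses keeper 1. It rests and moves to $b_1$, from which it sees neither keeper 0 nor a car at $b_0$ or $e_0$. By (E1) and (E2), it stays excused up to and including the first time the car is at $e_0$. At that time keeper 0 is excused by (E3), so that time is stuck. Hence the car never returns to a bay after leaving $b_0$, and
$$\Pr[\text{the car is in a bay at time }t]\le(1-\epsilon)^t.\tag{5}$$

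**Step 4: Values.** A step in a bay without overlap at time $t\ge1$ requires work at time $t-1$, whose discounted cost is at least $\kappa\gamma^t$. So every policy $\pi'$ satisfies, from every state,
$$V^{\pi'}\le\kappa+(1-\kappa)\sum_{t\ge0}\gamma^t\Pr[\text{the car is in a bay at time }t].\tag{6}$$
In particular, $V^*\le\kappa+(1-\kappa)H$.

Let $\bar\pi$ be the following policy. Keeper 0 always works and keeper 1 always rests. The car parks exactly when it is at $f_0$ or $b_0$ and sees $y_0=w$.

Under $\bar\pi$, an overlap can occur only at time 0. The car is in the cleared bay $b_0$ within $w+2\ell$ steps, and each ejection costs $2\ell$ steps on the road. Therefore
$$\begin{aligned}V^{\bar\pi}(s)&\ge(1-\kappa)H-(4\ell+w+2)-2\ell\epsilon H\quad\text{for all }s,\\V^{\bar\pi}(s^\bullet)&\ge(1-\kappa)H-2\ell\epsilon H.\end{aligned}\tag{7}$$
Since $w+3\le\ell$, this proves (c). For $\epsilon=0$ it also gives $V^*(s^\circ)\ge\frac{31}{32}H-5\ell\ge H/2$, which completes (a).

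Finally, $\sum_t\gamma^t(1-\epsilon)^t=H/(1+\gamma\epsilon H)$. Combining (5), (6) and (7),
$$\mathrm{Loss}^\pi(s^\bullet)\ge(1-\kappa)H\frac{\gamma\epsilon H}{1+\gamma\epsilon H}-2\ell\epsilon H-\kappa.$$
As $\gamma\ge1/2$, the fraction is at least $\frac13\min\{1,\epsilon H\}$. So the first term is at least $\frac14\min\{H,\epsilon H^2\}$. The assumptions $\epsilon\le1/(16\ell)$ and $H\ge16\ell$ give $2\ell\epsilon H\le\frac18\min\{H,\epsilon H^2\}$. This proves (b). ∎

**Proof of Proposition 4.** We begin with (b), following the observation behind Proposition 3 of DeWeese and Qu [2025]. Once all agents are in view, each holds the true state. As long as every transition takes its most likely outcome, all beliefs remain true and the joint action is optimal.

Let $T\ge1$ be the first time the state differs from its forecast. No loss arises before $T$, so the loss is at most $2\tilde rH\,\mathbb E\gamma^T$. Since $\Pr[T=t]\le\epsilon$ for every $t$, we have $\mathbb E\gamma^T\le\min\{1,\epsilon H\}$. This proves (b).

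For (a), let $\widehat V$ be the optimal value when the rewards between the two agents are deleted. The instance is penalty-only, so $\Gamma=\widehat V-V^*\ge0$.

Let $T$ be the first time the agents see each other. Before $T$ they do not interact, and each acts optimally for itself. If $T=\infty$, then $V^\pi(s)=\widehat V(s)$ and the loss is 0. Otherwise they act optimally from time $T$ onward, by the argument for (b). Hence $V^\pi(s)=\widehat V(s)-\gamma^T\Gamma(s(T))$, and
$$\mathrm{Loss}^\pi(s)=\gamma^T\Gamma(s(T))-\Gamma(s)\le\Gamma(s(T))-\Gamma(s).$$
If a state $s''$ can be reached from $s'$ in $d\le D$ steps, then
$$V^*(s')\ge-\tilde rH(1-\gamma^d)+\gamma^dV^*(s'')\ge V^*(s'')-2D\tilde r.$$
The same holds for $\widehat V$. By recoverability, each of $V^*$ and $\widehat V$ differs by at most $2D\tilde r$ between $s$ and $s(T)$. The loss is therefore at most $4D\tilde r$. ∎

#### B.2.2 Lemmas

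**Lemma 7 (Optimal Actions on the Ring Road).** *Assume the parameters of Theorem 3. Let $p$ contain the car, and consider a state of $\mathcal M_p$ with the car in sector $i$. Every optimal action has the following properties.*

*(a) Keeper $1-i$, if present, rests.*

*(b) If the car is on the road, keeper $i$ is present and $y_i+h_i<w$, then keeper $i$ rests and the car stays on the road.*

*(c) Suppose that keeper $i$ is absent, or that both keepers are present and $y_i+h_i\ge w$. Then the most likely next state has the car in sector $i$, and it has $y_i+h_i\ge w$ if keeper $i$ is present.*

*Proof.* All values below are optimal values in $\mathcal M_p$. They are at most $H$. We also have $\gamma^w\ge1-w/H\ge1/2$.

**Step 1: Reference values.** After $w$ steps, a counter is determined by the keeper's last $w$ actions. So the value does not depend on $y_j$ when $h_j\ge w$. We may therefore define $U_i$ as the value when the car is at $e_i$, and $W_i$ as the value when it is in $b_i$ without overlap. Put $\Delta_i=W_i-U_i$.

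We have $0\le U_i\le\gamma H$. Leaving the bay at once gives $W_i\ge1+\gamma U_i$. Hence
$$\Delta_i\ge1-U_i/H>0.\tag{8}$$

From $e_i$, the car can drive a full lap and park while keeper $i$, if present, works for the last $w$ steps. So $U_i\ge\gamma^{2\ell}W_i-\kappa w$, which gives $\Delta_i\le2\ell+1$.

A state with an overlap in $b_i$ has value at most $W_i-(2\ell+2)$. To see this, raise $y_i$ to $w$ and use the same actions under the same noise. This removes the first penalty and creates no later one. It follows that
$$\text{every state with an overlap in $b_i$ has value less than }U_i.\tag{9}$$

**Step 2: The car is on the road.** Let $h=h_i$. After $h$ deterministic steps the car is at $e_i$ or $b_i$, and the only rewards before then are work costs. By (9), an optimal policy follows one of two plans over these steps.

- *Pass:* all keepers rest and the car reaches $e_i$. The value is $\gamma^hU_i$.
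- *Enter:* the car reaches $b_i$ without overlap. This is possible exactly when keeper $i$ is absent or $y_i+h\ge w$. Keeper $i$, if present, works in precisely the last $\min\{h,w\}$ steps, and no other work is done. The value is $\gamma^hW_i$ minus the cost of that work.

This proves (b), and it proves (a) on the road. Entering preserves the conditions in (c), so it suffices to show that it is strictly better under those conditions. If keeper $i$ is absent, this follows from (8).

If both keepers are present, symmetry lets us drop the index from $U$, $W$ and $\Delta$. The two plans with $h=\ell$ give $U\le\gamma^\ell W\le\gamma W$, and hence $U/H\le\Delta$. Together with (8), this gives $\Delta\ge1/2$. The work needed to enter costs at most
$$\kappa w\gamma^{h-w}\le\gamma^h/4<\gamma^h\Delta.$$
So entering is strictly better.

**Step 3: The car is in $b_i$.** In the next state $h_{1-i}\ge w$, so keeper $1-i$ rests. This completes (a).

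Under the conditions of (c) there is no overlap. Leaving is worth at most $1+\gamma U_i$. Parking while keeper $i$ is present and rests is worth less than this, by (9).

If keeper $i$ is absent, parking gains $\gamma(1-\epsilon)\Delta_i>0$ over leaving. If both keepers are present, parking while keeper $i$ works gains
$$\gamma(1-\epsilon)\Delta-\kappa\ge\tfrac18-\kappa>0.$$
So the car parks and keeper $i$, if present, works. Since $\epsilon<1/2$, the most likely next state again has the car in $b_i$ without overlap. This completes (c). ∎
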